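# Principal Component Analysis with an unknown diagonal weight matrix

Claude

*Autonomous unpublished manuscript*

## 1: Problem

Let $Y$ be a real $n\times m$ matrix of rank $m$, let $S=Y'Y$, and fix $1\le p<m$. For a positive diagonal matrix $A$, minimize

$$\sigma(X)=\operatorname{tr}(X-Y)A(X-Y)'$$

subject to $\operatorname{rank}(X)\le p$. The minimizer is the maximum likelihood fit of $m-p$ linear relations when the errors are independent and normal, with variance $1/a_j$ in column $j$. De Leeuw (1985), following Keller and Wansbeek (1983), solves the singular case, in which some variables have no error, by sending weights to infinity. See also Golub, Hoffman and Stewart (1987).

The weights are rarely known. One can try to estimate them (see Gupta et al., 2026), or one can ask what remains true whatever they are. For a single relation, $p=m-1$, the second question has a classical answer, due to Frisch (1934), Koopmans (1937), Reiersøl (1941), Kalman (1982), and Klepper and Leamer (1984). If the coefficients of the $m$ elementary regressions are nonzero and have compatible signs, then the relation is always uniquely determined, and it ranges over the simplex spanned by these regressions. Otherwise uniqueness fails for some weights.

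For several relations, attention has gone mostly to exact decompositions of $S$ into a low rank part and a diagonal part (Bekker and De Leeuw, 1987; Ning et al., 2015). Such a decomposition need not exist, whereas the maximum likelihood fit always does. For the fit we know of no counterpart of the classical theorem when $1<p<m-1$.

This note gives one, for every $p$. It involves only the partial correlations of order $p-1$. Write $\rho$ for their smallest absolute value. Compatibility of their signs is defined in section 2.

First, the solution is unique for all diagonal weights, including the admissible zero and infinite ones, if and only if the signs are compatible (theorem 4). Second, with eigenvalues in decreasing order and $A$ ranging over the positive diagonal matrices,

$$\sup_A\frac{\lambda_{p+1}(AS)}{\lambda_p(AS)}=\begin{cases}\dfrac{1-\rho}{1+\rho}&\text{if the signs are compatible,}\\[2mm] 1&\text{otherwise}\end{cases}\tag{1}$$

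(theorems 4 and 5). Third, in the compatible case we find the exact worst sensitivity of the solution to the weights (theorem 6), and we show that the solutions form a curved hypersimplex. Its vertices are the regressions on $p$ of the variables, and its proper faces come from singular weights (theorem 7). Finally, we determine when the coefficients of the relations stay bounded in every normalization. This requires a sign condition that is in general stronger (theorem 8).

For $p=1$ and $p=m-1$, the first line of (1) follows from the inequality of Hopf (1963) for positive matrices. For other $p$ the standard method, that of Gantmacher and Krein, applies Perron's theorem to the matrix of all minors of order $p$. It needs a sign condition on all those minors, and section 7 shows that this condition is not necessary. Kotelyanskii (1955) obtains a simple spectrum from sign conditions on principal and almost principal minors of all orders. Our condition concerns a single order and is both necessary and sufficient. The proof does not use Perron's theorem. We show that a tie can always be moved to a singular problem with at most three active variables, and that in the absence of ties the worst ratio is attained with two.

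## 2: Notation

A *weight* is a vector $a\in[0,\infty]^m$. It divides the variables into the exact ones $E=\{j\mid a_j=\infty\}$, the passive ones $N=\{j\mid a_j=0\}$, and the remaining *active* ones $J$. Put $r=p-|E|$. The weight is *admissible* if $0\le r\le|J|$, and *regular* if all variables are active.

For an admissible weight, choose a $p$-dimensional subspace $\mathcal X$ of $\mathbf R^n$ that contains the columns $y_j$, $j\in E$, and minimizes $\sum_{j\in J}a_j\operatorname{dist}^2(y_j,\mathcal X)$. A *solution* is the matrix $X$ obtained by projecting the columns of $Y$ on such a subspace. For regular weights the solutions are the minimizers of $\sigma$.

Define

$$C=S_{JJ}-S_{JE}S_{EE}^{-1}S_{EJ},\qquad M=A_J^{1/2}CA_J^{1/2},$$

where $A_J$ is the diagonal matrix of active weights. Let $\nu_1\ge\dots\ge\nu_{|J|}>0$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_k$. As in De Leeuw (1985, section 5), $\mathcal X$ is spanned by the exact variables and by $r$ leading principal components of the weighted active variables, after the exact ones have been partialled out. If $r=0$ or $r=|J|$, then $\mathcal X$ is spanned by $p$ columns of $Y$, and we call the solution a *regression*.

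Let $\lambda_1(a)\ge\dots\ge\lambda_m(a)$ consist of $|E|$ copies of $\infty$, then the $\nu_k$, then $|N|$ zeros. A weight is admissible if and only if $\lambda_p>0$ and $\lambda_{p+1}<\infty$. For admissible weights put

$$g(a)=\lambda_{p+1}(a)/\lambda_p(a),\qquad \gamma=\sup\{g(a)\mid a\text{ regular}\}.$$

The solution is unique if and only if $g(a)<1$. If $g(a)=1$ we speak of a *tie*.

For ordered $p$-tuples $P,Q$ of distinct indices, $S[P,Q]$ is the minor with rows $P$ and columns $Q$. Throughout, $K$ is a tuple of $p-1$ indices, $L$ is a tuple of $p-2$ indices, and $Ki$ is $K$ followed by a new index $i$. The partial correlations of order $p-1$ are

$$\rho_{ij\cdot K}=\frac{S[Ki,Kj]}{(S[Ki,Ki]\,S[Kj,Kj])^{1/2}}\qquad(i\ne j),$$

and $\rho=\min|\rho_{ij\cdot K}|<1$.

We call $S$ *compatible* (for rank $p$) if there is an alternating function $\chi$ of $p$-tuples, with values $\pm1$, such that

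$$\chi(Ki)\,\chi(Kj)\,\rho_{ij\cdot K}>0\quad\text{for all }K,i,j.\tag{2}$$

To see what this means, note that $\rho_{ij\cdot K}$ has the sign of the coefficient of $y_i$ in the regression of $y_j$ on the variables $Ki$. If $m-p$ exact relations held, this coefficient would be a ratio of two determinants, indexed by $Kj$ and $Ki$. Condition (2) says that the observed signs factor in the same way.

We need two computations. First, take $E=K$ and $J=\{i,j\}$. Then

$$\frac{4g}{(1+g)^2}=\frac{4\det M}{(\operatorname{tr}M)^2}\le1-\rho_{ij\cdot K}^2,$$

with equality when the diagonal elements of $M$ are equal. Over such weights, therefore,

$$\max g=\frac{1-|\rho_{ij\cdot K}|}{1+|\rho_{ij\cdot K}|}.\tag{3}$$

Second, replace each active weight $a_j$ by $a_je^{s\delta_j}$. Put $\Delta=\operatorname{diag}(\delta)$ and $d_{kl}=u_k'\Delta u_l$. The new eigenvalues are those of $M^{1/2}e^{s\Delta}M^{1/2}$. For a simple eigenvalue, the usual perturbation series (Kato, 1966, chapter 2) gives

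$$\log\nu_k(s)=\log\nu_k+s\,d_{kk}+\frac{s^2}{2}\sum_{l\ne k}\frac{\nu_k+\nu_l}{\nu_k-\nu_l}\,d_{kl}^2+O(s^3).\tag{4}$$

For a multiple eigenvalue, the right derivatives of the corresponding $\log\nu_k(s)$ are the eigenvalues, in decreasing order, of the compression of $\Delta$ to the eigenspace.

## 3: Continuity

We begin by extending De Leeuw's passage to the limit to the whole cube of weights.

**Theorem 1:** a: The functions $\lambda_k:[0,\infty]^m\to[0,\infty]$ are continuous.

b: On the admissible weights without a tie the solution is $X=Y\Pi(a)$, with $\Pi(a)$ idempotent and continuous in $a$.

c: The maximum of $g$ over the admissible weights exists and equals $\gamma$.

**Proof:** Let $T$ be diagonal with elements $t_j=a_j/(1+a_j)\in[0,1]$. By linearity in each row, $\det(TS+I-T)$ is a convex combination of the principal minors of $S$, counting the empty minor as one. It is therefore positive, and

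$$R=(TS+I-T)^{-1}TS$$

is continuous on the cube. The equation $Rw=\mu w$ is equivalent to $(1-\mu)TSw=\mu(I-T)w$, which has three groups of solutions.

- Vectors supported on $E$ have $\mu=1$.
- The vector with $w_J=A_J^{1/2}u_k$, $w_N=0$ and $(Sw)_E=0$ has $\mu=\nu_k/(1+\nu_k)$. Here $Yw$ is the $k$-th principal component of section 2.
- Vectors for which $Sw$ is supported on $N$ have $\mu=0$.

Together they provide a basis that is orthogonal for the inner product $w'S\tilde w$. Thus the eigenvalues of $R$ are $\lambda_k/(1+\lambda_k)$, which proves a. For b, let $\Pi$ be the spectral projector of $R$ for its $p$ largest eigenvalues. It is $S$-orthogonal, so $Y\Pi$ is the solution, and it is continuous wherever $\lambda_p>\lambda_{p+1}$.

The set

$$\mathcal K=\{a\mid\lambda_{p+1}(a)\le1\le\lambda_p(a)\}$$

is compact and consists of admissible weights. Every admissible weight has a positive multiple in $\mathcal K$, with the same solutions and the same $g$. Since $g$ is continuous and the regular weights are dense, c follows. Q.E.D.

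## 4: Uniqueness

**Theorem 2:** If some admissible weight has a tie, then so does an admissible weight with at most three active variables.

**Proof:** The set $\mathcal T=\{a\mid\lambda_p(a)=\lambda_{p+1}(a)=1\}$ is compact and nonempty. Take a point in it with $|J|$ as small as possible, and fix its sets $E,J,N$. Then $0<r<|J|$.

Let $\mathcal T_0$ consist of the points of $\mathcal T$ that are infinite on $E$ and zero on $N$. This set is compact, and by minimality each of its points has active set $J$. In the coordinates $\omega_j=1/a_j$, $j\in J$, it is therefore a compact subset of $(0,\infty)^J$. Put $B(\omega)=C-\operatorname{diag}(\omega)$. This matrix is congruent to $M-I$. Hence $\omega\in\mathcal T_0$ if and only if the $r$-th and $(r+1)$-th largest eigenvalues of $B(\omega)$ are both zero.

Suppose $|J|\ge4$. We first show that for $\omega\in\mathcal T_0$ no nonzero null vector $x$ of $B(\omega)$ has two zero coordinates.

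If $x_i=x_j=0$, then $x$ remains a null vector when $\omega_i$ and $\omega_j$ vary. Keep the other coordinates fixed, and let $\phi(\omega_i,\omega_j)$ be the $r$-th largest eigenvalue of $B$ on the invariant subspace $x^\perp$. The function $\phi$ is continuous and nonincreasing in both arguments, and it vanishes precisely at the points that belong to $\mathcal T_0$. Its zeros thus lie in a compact rectangle inside $(0,\infty)^2$. The complement of that rectangle is connected, so $\phi$ has one strict sign on it. But $\phi\ge0$ when both arguments are small, and $\phi\le0$ when both are large. This is a contradiction.

It follows that $B(\omega)$ has nullity exactly two on $\mathcal T_0$, because a space of dimension three contains a nonzero vector with two zero coordinates. Let the two columns of $U$ be an orthonormal basis of the null space, and write $n_j'$ for the rows of $U$. It also follows that the vectors $n_j\in\mathbf R^2$ are pairwise linearly independent.

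Label four active variables $1,2,3,4$, and choose a point of $\mathcal T_0$ at which $\omega_4$ is largest. Complete the matrix $U$ at that point to an orthogonal matrix $(U\mid V)$. Nearby, $V'BV$ is nonsingular with $r-1$ positive eigenvalues, and

$$\Phi(\omega)=U'BU-U'BV(V'BV)^{-1}V'BU$$

is a smooth function with values in the symmetric $2\times2$ matrices. At the chosen point $\Phi=0$ and $\partial\Phi/\partial\omega_j=-n_jn_j'$.

A nonzero binary quadratic form cannot vanish on three different lines. Thus $n_1n_1'$, $n_2n_2'$ and $n_3n_3'$ are a basis of the symmetric $2\times2$ matrices. By the implicit function theorem we can increase $\omega_4$ and adjust $\omega_1,\omega_2,\omega_3$ so that $\Phi$ stays zero. Then $B$ keeps its inertia, so the new point is in $\mathcal T_0$. This contradicts the choice of $\omega_4$. Q.E.D.

For the converse direction we follow the sign of an eigenvector along paths of weights. Detecting a degeneracy by such a sign is an idea of Herzberg and Longuet-Higgins (1963).

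**Theorem 3:** If $\rho>0$ and no regular weight has a tie, then $S$ is compatible.

**Proof:** Write $a_j=e^{b_j}$ and $b(P)=\sum_{j\in P}b_j$. The $p$-th compound matrix of $M$ has elements

$$e^{(b(P)+b(Q))/2}\,S[P,Q].$$

Its largest eigenvalue $\nu_1\cdots\nu_p$ is simple for every $b\in\mathbf R^m$. Since $\mathbf R^m$ is simply connected, there is a continuous unit eigenvector $\xi(b)$ for this eigenvalue. Its coordinates $\xi_P$ are alternating in $P$. Let $1_P$ be the indicator vector of $P$. We show that for large $\tau$

$$\chi(P)=\operatorname{sign}\xi_P(\tau1_P)$$

satisfies (2).

Take $P=Ki$ and $Q=Kj$, and follow the segment $b=\tau((1-s)1_P+s1_Q)$, $0\le s\le1$. On it the number $c=\max(b(P),b(Q))$ is at least $\tau(p-\frac12)$. The sum of $b$ over any other set of $p$ indices is at most $\tau(p-1)$. After division by $e^c$, the compound matrix therefore differs by $O(e^{-\tau/4})$, uniformly in $s$, from a matrix that is zero outside the block

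$$\begin{pmatrix}\alpha^2S[P,P]&\alpha\beta S[P,Q]\\ \alpha\beta S[P,Q]&\beta^2S[Q,Q]\end{pmatrix},\qquad \alpha,\beta\ge0,\quad\max(\alpha,\beta)=1.$$

These pairs $(\alpha,\beta)$ form a compact arc. Because $S[P,Q]\ne0$, the largest eigenvalue of the block is positive and simple along the whole arc. It has a continuous unit eigenvector $\zeta$ with $\zeta_P\ge0$ and $\zeta_QS[P,Q]\ge0$. This vector is $(1,0)$ at one end of the arc and $(0,\operatorname{sign}S[P,Q])$ at the other.

For large $\tau$, the vector $\xi$ is uniformly close to $\pm\zeta$ along the segment, and by continuity the sign is constant. The ends of the segment correspond to $(1,e^{-\tau/2})$ and $(e^{-\tau/2},1)$. Hence $\chi(P)\chi(Q)=\operatorname{sign}S[P,Q]$. There are finitely many pairs $P,Q$, so one value of $\tau$ serves for all. Q.E.D.

**Theorem 4:** The following are equivalent.

a: The solution is unique for every admissible weight.

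b: $\gamma<1$.

c: $S$ is compatible.

d: $\rho>0$, and for all distinct $i,j,k$ outside $K$, respectively $L$,

$$\rho_{ij\cdot K}\,\rho_{ik\cdot K}\,\rho_{jk\cdot K}>0,\qquad \rho_{ij\cdot Lk}\,\rho_{ik\cdot Lj}\,\rho_{jk\cdot Li}<0.\tag{5}$$

The first inequality is void if $p=m-1$, and the second is void if $p=1$.

**Proof:** Theorem 1c shows that a and b are equivalent. If a holds, then $\rho>0$ by (3), and theorem 3 gives c.

Suppose c holds, and substitute (2) in (5). In the first product each value of $\chi$ occurs twice. The second gives three pairs of the form $\chi(Lij)\chi(Lji)=-1$. This proves d.

Suppose d holds and there is a tie. By theorem 2 we may assume $|J|\le3$, and we scale so that $\nu_r=\nu_{r+1}=1$. There are three cases.

If $|J|=2$, then $|E|=p-1$ and $M=I$. Thus $\rho=0$.

If $|J|=3$ and $r=1$, then $M=I-cc'$ for some vector $c$. The product of its three upper off-diagonal elements is $-(c_1c_2c_3)^2\le0$. This violates the first inequality in (5), with $K=E$.

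If $|J|=3$ and $r=2$, then $M^{-1}=I-cc'$, and the same product for $M^{-1}$ is nonpositive. With $L=E$, the sign of $\rho_{ij\cdot Lk}$ is opposite to that of $(M^{-1})_{ij}$. This violates the second inequality.

Thus d implies a. Q.E.D.

Failure of uniqueness is not an artefact of singular weights. By theorem 3, if $\rho>0$ and $S$ is not compatible, then some ordinary rescaling of the variables makes the $p$-th and $(p+1)$-th eigenvalues equal.

## 5: Separation

**Theorem 5:** If $S$ is compatible, then $\gamma=(1-\rho)/(1+\rho)$.

**Proof:** By (3), theorem 1c and theorem 4,

$$0<\frac{1-\rho}{1+\rho}\le\gamma<1.$$

Take an admissible weight with $g(a)=\gamma$. Then $0<r<|J|$ and $\nu_r>\nu_{r+1}$.

Let $u$ and $v$ be any unit eigenvectors of $M$ for $\nu_r$ and $\nu_{r+1}$. The index $r$ is the last in its group of equal eigenvalues, and $r+1$ is the first in its group. The right derivative of $\log g$ in direction $\delta$ is therefore at least $v'\Delta v-u'\Delta u$. It cannot be positive for any $\delta$, and so

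$$u_j^2=v_j^2\quad\text{for all }j\in J.\tag{6}$$

If the eigenspace of $\nu_r$ had dimension two or more, we could choose $u$ to vanish at a coordinate where $v$ does not. The same applies with $u$ and $v$ interchanged. Thus both eigenvalues are simple.

By (6), the common support of $u$ and $v$ splits into $J_+$, where $v_j=u_j$, and $J_-$, where $v_j=-u_j$. Both sets are nonempty because $u'v=0$.

Suppose $|J_+|\ge2$. Choose $\delta\ne0$, supported on $J_+$, with $\sum\delta_ju_j^2=0$. Then $z=\Delta u=\Delta v$ is nonzero and orthogonal to both $u$ and $v$. By (4), the first derivative of $\log g$ vanishes and the second is

$$\sum_{l\ne r,r+1}\left(\frac{\nu_{r+1}+\nu_l}{\nu_{r+1}-\nu_l}-\frac{\nu_r+\nu_l}{\nu_r-\nu_l}\right)(u_l'z)^2=\sum_{l\ne r,r+1}\frac{2\nu_l(\nu_r-\nu_{r+1})}{(\nu_r-\nu_l)(\nu_{r+1}-\nu_l)}\,(u_l'z)^2.$$

Every other eigenvalue lies outside $[\nu_{r+1},\nu_r]$, so every coefficient is positive. Hence the sum is positive, which contradicts maximality. Thus $J_+=\{i\}$ for some $i$. Replacing $v$ by $-v$ shows that $J_-=\{j\}$ for some $j$.

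The coordinate plane of $i$ and $j$ is now spanned by $u$ and $v$, so it is invariant under $M$. This means that, after $E$ is partialled out, $y_i$ and $y_j$ are orthogonal to all other active variables. Form $K$ by adding any $r-1$ of those variables to $E$, which is possible because $|J|-2\ge r-1$. Partialling them out does not change the $\{i,j\}$ block of $M$, and that block has eigenvalues $\nu_r$ and $\nu_{r+1}$. By (3),

$$\gamma\le\frac{1-|\rho_{ij\cdot K}|}{1+|\rho_{ij\cdot K}|}\le\frac{1-\rho}{1+\rho}.$$

Q.E.D.

This completes the proof of (1). It also tells us how much wrong weights can matter. Let $G(a)$ be the orthogonal projector on $\mathcal X$, and let $\|\cdot\|$ be the Euclidean norm of a vector or the Frobenius norm of a matrix.

**Theorem 6:** If $S$ is compatible, then for all regular weights $a$ and $\tilde a$

$$\|G(a)-G(\tilde a)\|\le\frac{\sqrt{1-\rho^2}}{2\rho}\,\|\log a-\log\tilde a\|.$$

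For each compatible $S$ the constant is the smallest possible.

**Proof:** $G(a)$ is the spectral projector of $YAY'$ for its $p$ largest eigenvalues. The derivative of $YAY'$ in direction $\delta$ is $YA^{1/2}\Delta A^{1/2}Y'$. In the basis of left singular vectors of $YA^{1/2}$ it has elements $(\nu_k\nu_l)^{1/2}d_{kl}$. The derivative $\dot G$ of the projector therefore satisfies

$$\|\dot G\|^2=2\sum_{k\le p<l}\frac{\nu_k\nu_l}{(\nu_k-\nu_l)^2}\,d_{kl}^2\le\frac{\gamma}{(1-\gamma)^2}\|\delta\|^2=\frac{1-\rho^2}{4\rho^2}\|\delta\|^2.$$

Integration along the segment from $\log a$ to $\log\tilde a$ gives the bound.

By theorem 1b, any valid constant is also valid for two weights with $E=K$ and $J=\{i,j\}$, if the norm on the right is taken over $J$. Choose $K,i,j$ with $|\rho_{ij\cdot K}|=\rho$, make the diagonal elements of $M$ equal, and take $\delta=(1,-1)$. The same derivative formula applies to the two residual variables. Here $d_{12}^2=1$ and $\nu_2/\nu_1=\gamma$, so equality holds. Q.E.D.

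## 6: The set of solutions

The *hypersimplex* is the polytope

$$\mathcal H=\Big\{h\in[0,1]^m\ \Big|\ \sum h_j=p\Big\}.$$

A solution $X$ determines the idempotent $\Pi=S^{-1}Y'X$, which in general is not symmetric. We use its diagonal as a system of coordinates. The convexity argument is modelled on the one for the moment map of a torus orbit in a Grassmannian (Gelfand et al., 1987), with a different potential.

**Theorem 7:** Suppose $S$ is compatible.

a: The map $X\mapsto h=\operatorname{diag}(S^{-1}Y'X)$ is a homeomorphism from the set of solutions for all admissible weights onto $\mathcal H$. The regressions correspond to the vertices.

b: Fix $E,J,N$ with $0<r<|J|$. The weights of this type, up to a common factor, correspond one-to-one to the points of $\mathcal H$ with $h_j=1$ on $E$, $h_j=0$ on $N$, and $0<h_j<1$ on $J$.

**Proof:** Let $F=\sum_{k\le r}u_ku_k'$. The projector $\Pi$ is the sum of $ww'S/(w'Sw)$ over the $p$ leading vectors of the $S$-orthogonal basis in theorem 1. Its range contains the coordinate vectors of $E$, and all vectors in its range vanish on $N$. Hence $h_j=1$ on $E$ and $h_j=0$ on $N$. The basis vector belonging to $u_k$ has $(Sw)_J=\nu_kA_J^{-1/2}u_k$ and $w'Sw=\nu_k$. Hence $h_J=\operatorname{diag}(F)$. In particular, the regression on $P$ has $h=1_P$.

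Now fix $E,J,N$ as in b. Write $a_j=e^{b_j}$ on $J$, and define

$$f(b)=\sum_{k\le r}\log\nu_k.$$

There are no ties, so $f$ is smooth. Summing (4) over $k\le r$ gives $\nabla f=h_J$ and

$$\delta'(\nabla^2f)\delta=\sum_{k\le r<l}\frac{\nu_k+\nu_l}{\nu_k-\nu_l}\,d_{kl}^2\ge0.\tag{7}$$

Multiple eigenvalues within either group are covered by continuity in $M$. Moreover $e^f$ is the largest eigenvalue of the $r$-th compound of $M$. It lies between the largest diagonal element of that compound and its trace, so that

$$f(b)=\max\{b(P)\mid P\subset J,\ |P|=r\}+O(1)\tag{8}$$

uniformly in $b$.

Suppose (7) vanishes at some $b$ and $\delta$. Then $\Delta$ commutes with $F$, so the range and kernel of $F$ are invariant under $e^{s\Delta/2}Me^{s\Delta/2}$ for all $s$. At $s=0$ the eigenvalues on the range exceed those on the kernel. This remains so for all $s$, since otherwise there would be a tie. Taking the determinant on the range gives

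$$f(b+s\delta)=f(b)+s\operatorname{tr}\Delta F.$$

Letting $s\to\pm\infty$ in (8), we find that $\delta(P)$ is the same for all $P$ of size $r$. Since $0<r<|J|$, the vector $\delta$ is constant.

Thus $f$ has a positive definite Hessian on the hyperplane $\sum b_j=0$. The map $b\mapsto h_J$ is consequently injective and open from that hyperplane to the hyperplane $\sum_Jh_j=r$. Its values are diagonals of orthogonal projectors, so they lie in $[0,1]^J$, and by openness in $(0,1)^J$.

Conversely, take $h_J\in(0,1)^J$ with sum $r$. It is a relative interior point of the convex hull of the vectors $1_P$ in (8). Hence $f(b)-h_J'b$ tends to infinity with $\|b\|$ on $\sum b_j=0$. At its minimum $\nabla f-h_J$ is a constant vector with sum zero, so $\nabla f=h_J$. This proves b.

The vertices and the sets in b partition $\mathcal H$, so the map in a is a continuous bijection. Its domain is the image of the compact set $\mathcal K$ under $a\mapsto Y\Pi(a)$. It is therefore a homeomorphism. Q.E.D.

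## 7: Relationship with the regression bounds

Let $\mathcal X$ be spanned by the columns of $YW$, with $W$ of order $m\times p$, and put $H=SW$. Then $X=YW(W'SW)^{-1}H'$. Write $\eta(P)$ for the determinant of rows $P$ of $H$. If $\eta(Ki)\ne0$, the relations can be solved for the other columns of $X$ in terms of the columns $Ki$. By Cramer's rule, the coefficient of $x_i$ in the equation for $x_j$ is

$$\beta_{ji\cdot K}=\eta(Kj)/\eta(Ki).$$

For the regression on $Q$ we can take $\eta(P)=S[P,Q]$.

Call $S$ *strongly compatible* if some alternating $\chi$ with values $\pm1$ satisfies $\chi(P)\chi(Q)S[P,Q]>0$ for all $P$ and $Q$. This implies (2). For $p=1$ and $p=m-1$ the two conditions coincide, because any two different sets of $p$ indices then share $p-1$ elements.

**Theorem 8:** a: All coefficients $\beta_{ji\cdot K}$ are defined and bounded over the solutions for regular weights if and only if $S$ is strongly compatible.

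b: In that case the range of $\beta_{ji\cdot K}$ over the admissible weights is the interval

$$\left[\min_Q\frac{S[Kj,Q]}{S[Ki,Q]},\ \max_Q\frac{S[Kj,Q]}{S[Ki,Q]}\right].$$

**Proof:** Suppose $S$ is strongly compatible. For a regular weight the columns of $H$ span the leading invariant subspace of $SA$. The Cauchy–Binet formula gives

$$\lambda_1\cdots\lambda_p\,\eta(P)=\sum_QS[P,Q]\Big(\prod_{j\in Q}a_j\Big)\eta(Q),$$

where $Q$ runs over increasing tuples. By Perron's theorem we may take $\chi(Q)\eta(Q)>0$ for all $Q$. Thus $\eta$ lies in the convex cone generated by the vectors $\chi(Q)S[\cdot,Q]$, each of which has sign pattern $\chi$. The cone is closed, so by theorem 1b the same holds, up to sign, for all admissible weights.

It follows that $\beta_{ji\cdot K}$ is a weighted mean of the ratios in b. The regressions attain those ratios, and the set of solutions is connected. This proves b and one direction of a.

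Conversely, suppose all coefficients are defined and bounded. At a tie we could replace the last column of $W$ by $w_p\cos\theta+w_{p+1}\sin\theta$, where $w_p$ and $w_{p+1}$ are the tied eigenvectors. For some $\theta$ a given $\eta(P)$ would vanish. So no regular weight has a tie, and by continuity the sign pattern of $\eta$ is a fixed $\pm\chi$ on the regular weights.

Every ratio $\eta(P)/\eta(Q)$ is, up to sign, a product of at most $p$ coefficients, and is therefore bounded. Each regression is a limit of regular solutions, by theorem 1b. Hence $S[\cdot,Q]$ has no zero element and has sign pattern $\pm\chi$. Since $S[Q,Q]>0$, the pattern is $\chi(Q)\chi$. Q.E.D.

Strongly compatible matrices exist for every $m$ and $p$. Symmetric matrices with all minors positive are examples. So is $ZZ'+\varepsilon I$ for small $\varepsilon>0$, if $Z$ is $m\times p$ with no vanishing minor of order $p$.

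For one relation, uniqueness and boundedness go together. For two they already separate. Take $p=2$ and the diagonally dominant matrix

$$S=\begin{pmatrix}20&4&2&-12\\4&20&12&-2\\2&12&20&-1\\-12&-2&-1&20\end{pmatrix}.$$

The minors $S[ki,kj]$, with the pairs $i<j$ in lexicographic order, are

| $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| $232,\ 8,\ 4$ | $-8,\ -232,\ 4$ | $56,\ -238,\ -28$ | $56,\ 28,\ 238$ |

Thus (2) holds with $\chi(ki)=\operatorname{sign}(i-k)$. But $S[14,23]=0$, and a small decrease of $s_{34}=s_{43}$ makes this minor negative while preserving (2). For the resulting matrices no change of signs makes the second compound nonnegative. Theorems 4 to 7 still apply to them.

## 8: Further results

Compatibility gives a lower bound on the number of common factors. Suppose $S=\Sigma+\Omega$, with $\Sigma$ positive semidefinite, $\Omega$ nonnegative and diagonal, and $\operatorname{rank}(\Sigma)<p$. Take $a_j=1/\omega_{jj}$. Then $\Sigma_{EE}=S_{EE}$ is nonsingular, so $|E|<p$. The matrix $M-I$ is congruent to the Schur complement of $\Sigma_{EE}$ in $\Sigma$, which is positive semidefinite of rank less than $r$. Thus $\nu_r=\nu_{r+1}=1$, which is a tie. By theorem 4, a matrix that is compatible for rank $p$ needs at least $p$ common factors. For $p=m-1$ this is the classical criterion, reviewed by Bekker and De Leeuw (1987).

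Three questions are not settled here. We do not determine the minimum number of factors in general. We do not describe the full set of solutions when $S$ is incompatible. And although the number of conditions in (5) is polynomial in $m$ when $p$ or $m-p$ is fixed, we do not know how hard it is to check compatibility when both grow.
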